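\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\title{A necessary and sufficient condition for sign-constrained\\ least squares in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Non-negative least squares can predict well in high dimensions without any penalty. The usual explanation combines a positive eigenvalue condition with a compatibility condition. We identify a condition that is both necessary and sufficient: the positive eigenvalue condition has to hold after a subspace of small dimension has been regressed out. For every design and every support, the resulting index determines the worst-case prediction risk within a factor of order $\log p$, where $p$ is the number of variables. The necessity part loses only an absolute constant, and the index can be computed up to constants by convex programming. A version of the program determines the risk at each individual signal up to logarithmic factors, and bounds the local minimax risk from below. It follows that non-negative least squares is locally minimax within a factor of order $\sqrt{\log p}$, for every design and at every signal, and this factor is sharp. For totally non-negative designs, which arise in the tomography of planar networks, we obtain the fast rate with no compatibility condition.
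\end{abstract}

\section{Introduction}

Regression with more variables than observations needs some form of regularization. Most often it comes from a penalty, as in the \emph{Lasso} \citep{tib}, and the strength of the penalty has to be chosen. If the signs of the coefficients are known, one can instead impose the signs and nothing else. After negating some columns of the $n\times p$ design $\mb X$, this gives the \emph{non-negative least squares} (NNLS) estimator for a response $\mb Y\in\R^n$,
\[
\hat\beta\in\mathop{\rm argmin}_{\beta\ge0}\ \|\mb Y-\mb X\beta\|^2 .
\]

\citet{mein} and \citet{sh} discovered that NNLS can attain the fast prediction rate $\sigma^2s\log(p)/n$ for $s$-sparse signals. They assume the \emph{Positive Eigenvalue Condition}, which keeps the convex hull of the standardized columns away from the origin, and a compatibility or restricted eigenvalue condition borrowed from Lasso theory \citep{vdgb}. Neither assumption is necessary. One pair of opposite columns destroys the first, and one pair of nearly equal columns can destroy the second. This leaves two questions. For which designs do sign constraints regularize? And when they do not, could another estimator make better use of them?

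We answer both questions for arbitrary designs, up to logarithmic factors. NNLS has small risk on a given support if and only if the Positive Eigenvalue Condition holds for the \emph{partial} correlations of the variables, given some low-dimensional subspace that contains the active variables. When NNLS has large risk at a signal, every estimator has almost as large a risk at some nearby non-negative signal.

The sufficiency part is a variant of known projection arguments. \citet{sh} regress out the active variables and consider the margin of the residuals. \citet{dhl} weight each variable by its distance from a span of columns in their analysis of the Lasso. \citet{maerz} bound the width of a polyhedral cone through its lineality space and the angle of the remaining pointed cone. Our main contribution is the converse: once the subspace is allowed to be arbitrary, an argument of this type always gives the right answer up to a logarithm.

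The risk of constrained least squares has general descriptions as a Gaussian expectation, through localized widths \citep{chat} or statistical dimensions of tangent cones \citep{almt,oh,bellec}. They do not say which property of the design makes the expectation small. Explicit instance-wise rates are known for particular constraint sets \citep{shang}. Least squares can be far from minimax on a general convex set \citep{zhang,chat,pn}. The closest predecessor of our minimax result is due to \citet{zhang}, who showed that least squares combined with a well-chosen projection is globally minimax within $\sqrt{\log p}$ over the image of an $\ell_1$-ball under any design. Our result is local, concerns a set with no symmetry, and applies to the unmodified estimator.

Section~\ref{sec:not} introduces the condition and its convex form. The general results are stated in Section~\ref{sec:main} and applied to planar networks in Section~\ref{sec:net}. All proofs are collected in the appendix.

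\section{Notation and Assumptions}\label{sec:not}

Let $\mb Y=\mb X\beta^*+\varepsilon$ with $\beta^*\ge0$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$. The columns $X_1,\dots,X_p$ are non-zero and otherwise arbitrary. The fit $\mb X\hat\beta$ is the projection of $\mb Y$ onto the cone $K=\{\mb X\beta:\beta\ge0\}$, so it is unique and unaffected by rescaling the columns. For $S\subseteq\{1,\dots,p\}$ with $s=|S|$, put
\[
R(\beta^*):=\sigma^{-2}\,\E\|\mb X(\hat\beta-\beta^*)\|^2,\qquad
R(S):=\sup\{R(\beta^*):\beta^*\ge0,\ \beta^*_{S^c}=0\}.
\]
The mean squared prediction error is $\sigma^2R/n$, and the fast rate corresponds to $R$ of order $s\log p$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_V$, $P_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement. The letters $c,C$ denote positive absolute constants.

\subsection{Projected positive eigenvalue condition}

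For a subspace $V\subseteq\R^n$, let $u_j=P_V^\perp X_j/\|P_V^\perp X_j\|$ be the standardized residuals of the columns $X_j\notin V$. Define
\[
\nu(V):=\min\Big\{\Big\|\sum_jb_ju_j\Big\|^2:\ b\ge0,\ \|b\|_1=1\Big\},
\]
with $\nu(V)=\infty$ if all columns lie in $V$. The positive eigenvalue of \citet{mein} is $\nu(\{0\})$, and $\nu(V)$ is the same quantity for the matrix of partial correlations given $V$. If $\nu(V)>0$, then
\begin{equation}\label{eq:margin}
1/\nu(V)=\min\{\|w\|^2:\ w\perp V,\ \ip{w}{X_j}\ge\dist(X_j,V)\text{ for all }j\}.
\end{equation}
Indeed, any feasible $w$ gives $1/\nu(V)\le\|w\|^2$ by Cauchy--Schwarz. Equality holds for $w=z/\|z\|^2$, where $z$ is the point of smallest norm in the convex hull of the $u_j$.

\begin{definition}[Projected positive eigenvalue index]
For a support $S$, let
\[
\kappa(S):=\inf\{\dim V+1/\nu(V):\ V\text{ a subspace of }\R^n\text{ containing }X_j\text{ for all }j\in S\}.
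\]
\end{definition}

The \emph{Projected Positive Eigenvalue Condition} asks that $\kappa(S)$ be small.

\paragraph{Example I: equal correlations.}
If all correlations equal $\rho\in(0,1)$, the partial correlations given $s$ variables equal $\rho/(1+s\rho)$. Taking $V=\spn(\mb X_S)$ gives $\kappa(S)\le2s+1/\rho$.

\paragraph{Example II: latent factors.}
Add to each column an arbitrary vector from a fixed $q$-dimensional space $F$. This can make $\nu(\{0\})$ vanish. It has no effect on $\nu(V)$ when $V\supseteq F$, and including $F$ raises $\dim V$ by at most $q$. A useful subspace therefore need not be spanned by columns.

\subsection{A convex form of the condition}

Replace $P_V$ by a symmetric $n\times n$ matrix $A$. Call a pair $(A,w)$ a \emph{certificate} if
\begin{equation}\label{eq:cert}
\ip{w}{X_j}\ \ge\ \|(I-A)X_j\|\qquad\text{for }j=1,\dots,p .
\end{equation}
The pair $(I,0)$ is always one. Minimizing over certificates, define
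\begin{align*}
\Gamma(S)&:=\min\{\|A\|_F^2+\|w\|^2:\ \ip{w}{X_j}=0\text{ for }j\in S\},\\
\Gamma(\beta^*)&:=\min\{\|A\|_F^2+\|w\|^2+2\ip{w}{\mb X\beta^*}/\sigma\}.
\end{align*}
Both are second-order cone programs. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:round}
\Gamma(S)\le\kappa(S)\le4\Gamma(S)+1,
\end{equation}
so the condition can be checked for a given design and support.

The dual program is also informative. For $b\ge0$, let
\[
\Lambda(b):=\min_{A}\Big\{\|A\|_F^2+2\sum_jb_j\|(I-A)X_j\|\Big\}.
\]
This is a concave measure of effective sparsity. It is at most the number of non-zero entries of $b$, and at most $2\sum_jb_j\|X_j\|$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:dual}
\Gamma(\beta^*)=\sup_{b\ge0}\big\{\Lambda(b/\sigma)-\|\mb X(b-\beta^*)\|^2/\sigma^2\big\}.
\end{equation}
Thus $\Gamma(\beta^*)$ is small exactly when all non-negative vectors with nearly the same fit as $\beta^*$ are effectively sparse.

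\paragraph{Example III: compatibility.}
Take $\sigma=1$ and unit columns, and let $\beta^*$ have support $S$. Suppose $\nu=\nu(\{0\})>0$, and that $\phi\|\delta\|_1^2\le s\|\mb X\delta\|^2$ whenever $\|\delta_{S^c}\|_1\le2\nu^{-1/2}\|\delta_S\|_1$. This is implied by the assumptions of \citet{mein}. For $\delta=b-\beta^*$ with $b\ge0$ we have $\sqrt\nu\|\delta_{S^c}\|_1\le\|\mb X\delta\|+\|\delta_S\|_1$. Whether or not $\delta$ satisfies the cone constraint, it follows that $\|\delta_{S^c}\|_1^2\le\max(4/\nu,s/\phi)\|\mb X\delta\|^2$. Since $\Lambda(b)\le s+2\|\delta_{S^c}\|_1$, formula (\ref{eq:dual}) gives $\Gamma(\beta^*)\le s+\max(4/\nu,s/\phi)$.

\section{Main Results}\label{sec:main}

No assumption on the design is made in this section. The first result shows that the projected condition is necessary as well as sufficient.

\begin{theorem}\label{thm:support}
For every design and every support $S$,
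\[
\frac{\kappa(S)-1}{16}\ \le\ R(S)\ \le\ 2\log(2p)\,\kappa(S).
\]
\end{theorem}

Hence NNLS has the fast rate on $S$, up to logarithmic factors, if and only if $\kappa(S)$ is of order $s$, up to logarithmic factors. The lower bound involves neither $n$ nor $p$. In geometric terms, a polyhedral cone of statistical dimension $\delta$ lies in the orthogonal sum of a subspace of dimension at most $16\delta$ and a circular cone whose half-angle $\alpha$ satisfies $\tan^2\alpha\le16\delta$.

Both bounds are attained up to constants. For $\mb X=(I_n,-I_n)$ we have $R(\emptyset)=\kappa(\emptyset)=n$. For the $p=2^d$ columns $(1,u/\sqrt d)$ with $u\in\{\pm1\}^d$ we have $\kappa(\emptyset)\le2$, while matching $u$ to the signs of the noise shows that $R(\emptyset)\ge d/\pi$.

The same argument gives the corresponding condition for the constrained Lasso. For $S\ne\emptyset$ and $z\in\{\pm1\}^S$, let $\kappa_1(z)$ be the infimum of $\dim V+\|w\|^2$ over subspaces $V$ and vectors $w$ such that, for some $\tau\ge0$,
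\[
\ip{w}{X_j}=\tau z_j\ \text{ for }j\in S,\qquad|\ip{w}{X_j}|+\dist(X_j,V)\le\tau\ \text{ for all }j.
\]

\begin{corollary}\label{cor:lasso}
Let $\tilde\beta$ minimize $\|\mb Y-\mb X\beta\|$ subject to $\|\beta\|_1\le\|\beta^*\|_1$. Let $R_1(z)$ be the supremum of $\sigma^{-2}\E\|\mb X(\tilde\beta-\beta^*)\|^2$ over all $\beta^*\in\R^p$ with support $S$ and signs $z$. Then
\[
(\kappa_1(z)-1)/16\le R_1(z)\le4\log(4p)\,\kappa_1(z).
\]
\end{corollary}

We turn to individual signals, which need not be sparse. Let $k(\beta^*)$ be the expected rank of the set of columns selected by NNLS. It is the expected number of non-zero coefficients if a solution with linearly independent active columns is used.

\begin{theorem}\label{thm:signal}
For every design and every $\beta^*\ge0$,
\[
\frac{\Gamma(\beta^*)}{8}\le k(\beta^*)\le4\log(2p)\,\Gamma(\beta^*)
\qquad\text{and}\qquad
\frac{k(\beta^*)}{33\log(2p)}\le R(\beta^*)\le k(\beta^*).
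\]
\end{theorem}

With Example III, this recovers the known fast rate under compatibility.

A large value of $\Gamma$ is an obstacle for all estimators. Define the local minimax risk
\[
M(\beta^*,r):=\inf_{\tilde\theta}\ \sup\big\{\sigma^{-2}\E_\beta\|\tilde\theta(\mb Y)-\mb X\beta\|^2:\ \beta\ge0,\ \|\mb X(\beta-\beta^*)\|\le\sigma r\big\},
\]
where the estimator $\tilde\theta$ may depend on $\mb X$, $\sigma$, $r$ and $\beta^*$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(a)] For every design, every $\beta^*\ge0$ and every $r>0$, we have $M(\beta^*,r)\ge c\min\{r^2,\Gamma(\beta^*)\}$.
\item[(b)] For every design and every $\beta^*\ge0$, let $r^2=R(\beta^*)$. Then $R(\beta)\le4R(\beta^*)$ for all $\beta\ge0$ with $\|\mb X(\beta-\beta^*)\|\le\sigma r$, and
\[
M(\beta^*,r)\ \ge\ \frac{c\,R(\beta^*)}{\sqrt{\log(2p)}} .
\]
\item[(c)] For all integers $d\ge1$ and $1\le m\le2^d$ there is a design with $p=m2^d$ for which $r^2=R(0)\ge m\sqrt d/\pi$ and $M(0,r)\le CR(0)/\sqrt{\log(2p)}$.
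\end{enumerate}
\end{theorem}

In simulations, \citet{mein} found little to gain from an additional $\ell_1$-constraint. Part (b) is a counterpart for prediction that holds for all designs and all competitors. No method improves on NNLS by more than a factor of order $\sqrt{\log p}$ throughout a neighbourhood the size of the error of NNLS. The neighbourhood contains non-sparse vectors, and a penalty can still help a great deal at exactly sparse points, as it does for orthogonal designs.

\section{Planar Networks}\label{sec:net}

In the network tomography model of \citet{mein}, the entry $\mb X_{ij}$ is the share of the flow through node $j$ that arrives at leaf $i$, and $\beta^*_j\ge0$ is the loss at node $j$. Neighbouring nodes can have almost the same column. If an active column has correlation $1-\epsilon$ with another column, the compatibility constant is at most $s\epsilon/2$.

Suppose the network is acyclic and drawn without crossings in a disc, with the $p$ candidate nodes in order along one arc of the boundary and the $n$ leaves along the complementary arc. With the leaves suitably ordered, $\mb X$ is then \emph{totally non-negative}, meaning that all its minors are non-negative \citep{lind}. By the Cauchy--Binet formula, so is $\mb X^T\mb X$. The same holds for Gaussian convolution, exponential decays and truncated powers in one variable, on arbitrary grids \citep{karlin}.

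\begin{theorem}\label{thm:tp}
Let $\mb X^T\mb X$ be totally non-negative and let $\nu=\nu(\{0\})$. For every $\beta^*\ge0$ with $s$ non-zero entries,
\[
R(\beta^*)\ \le\ C\log(2p)\Big\{\frac1\nu+s\log\Big(2+\frac{\|\mb X\beta^*\|}{\sigma}\Big)\Big\}.
\]
Conversely, $R(0)\ge1/(72\nu)$.
\end{theorem}

For these designs the original Positive Eigenvalue Condition alone gives the fast rate, up to a logarithm of the signal-to-noise ratio. No compatibility constant or separation of the active variables enters. Bounds of this type, with fewer logarithms, are known for isotonic and convex regression \citep{cgs,bellec}. \citet{srr} used related determinantal conditions to recover positive spikes without separation from noiseless data.

\section{Discussion}

Up to logarithmic factors, sign constraints regularize for one reason only: after a few directions are removed, the standardized predictors lie well inside a half-space. Whether this happens can be decided by a convex program, and the value of the program also limits what any other estimator can achieve locally.

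The results concern prediction under Gaussian noise with correctly specified signs. Recovery of $\beta^*$ itself needs an additional identifiability assumption. The logarithmic factors in Theorems~\ref{thm:support} and~\ref{thm:minimax} cannot be removed, but we do not claim that all those in Theorems~\ref{thm:signal} and~\ref{thm:tp} are sharp. Networks with candidate nodes in the interior of the disc are covered by the general theorems but not by Theorem~\ref{thm:tp}.

\section{Appendix: Proofs}

We take $\sigma=1$ throughout. Write $\mu=\mb X\beta^*$ and $g=\varepsilon$. The error $h=\mb X\hat\beta-\mu$ is the projection of $g$ onto the convex set $K-\mu$, which contains $0$. Hence $\|h\|^2\le\ip gh$. Put
\[
\Phi(y):=\max_{v\in K-\mu}\{2\ip yv-\|v\|^2\},\qquad\Delta:=\E\,\Phi(g).
\]
The function $\Phi$ is continuous, $0\le\Phi(y)\le\|y\|^2$, and the maximum for $y=g$ is attained at $h$.

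By the degrees-of-freedom formula of \citet{mw}, $\E\ip gh$ is the expected dimension of the smallest face of $K$ containing the fit. The selected columns lie in this face. They span its linear hull almost surely, since the projection of $\mb Y$ onto the linear hull of any fixed face has a density there. So $\E\ip gh=k$, and
\begin{equation}\label{eq:basic}
R\le k\le\Delta=2k-R\le2k .
\end{equation}

Let $\lambda_p^2=2\log(2p)$. If $L$ is the largest positive part of at most $p$ standard normal variables, then
\begin{equation}\label{eq:max}
\E L^2\le\int_0^\infty\min(1,pe^{-t/2}/2)\,dt\le\lambda_p^2 .
\end{equation}
For $\lambda\ge1$, define $\Gamma_\lambda$ like $\Gamma=\Gamma(\beta^*)$, with the right side of (\ref{eq:cert}) multiplied by $\lambda$. Every certificate has $\ip w\mu\ge0$, and replacing $w$ by $\lambda w$ shows that $\Gamma\le\Gamma_\lambda\le\lambda^2\Gamma$.

\subsection{Proof of Theorem~\ref{thm:support} and Corollary~\ref{cor:lasso}}

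Let $T=K+\spn(\mb X_S)$, let $\Pi_T$ be the projection onto $T$, and let $\delta(T)=\E\|\Pi_Tg\|^2$. We first recall why $R(S)=\delta(T)$ \citep{oh}. If $\beta^*$ is supported in $S$, then $K-\mu\subseteq T$, so $\|h\|^2\le\ip gh\le\|\Pi_Tg\|\|h\|$. For $\mu=t\sum_{j\in S}X_j$, the sets $K-\mu$ increase to $T$ as $t\to\infty$, so $h=\Pi_Tg$ for large $t$. Dominated convergence gives the claim.

For the upper bound, let $V$ contain the columns in $S$ and have $\nu(V)>0$. Put $L=\max_j\ip g{u_j}_+$. Each $v\in T$ has $P_V^\perp v=\sum_jb_ju_j$ with $b\ge0$, and so
\[
\ip gv\le\|P_Vg\|\|P_Vv\|+L\,\|P_V^\perp v\|/\sqrt{\nu(V)} .
\]
Taking $v=\Pi_Tg$ gives $\|\Pi_Tg\|^2\le\|P_Vg\|^2+L^2/\nu(V)$. By (\ref{eq:max}), $\delta(T)\le\dim V+\lambda_p^2/\nu(V)$.

For the lower bound, apply Lemma~\ref{lem:main} to the design $(\mb X,-\mb X_S)$ with $\mu=0$, for which $\Delta=\delta(T)$. A certificate for this design has $\ip w{X_j}=0$ for $j\in S$. Hence $\Gamma(S)\le4\delta(T)$, and (\ref{eq:round}) gives $\kappa(S)\le16\delta(T)+1$.

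For the corollary, fix $\beta^*$ with signs $z$ and let $\bar\mu=\mb X\beta^*/\|\beta^*\|_1$. Now let $T$ be the cone generated by the $2p$ vectors $\pm X_j-\bar\mu$. The error is the projection of $g$ onto $\|\beta^*\|_1$ times the convex hull of these vectors. As above, the risk is at most $\delta(T)$ and tends to $\delta(T)$ when $\beta^*$ is scaled up.

By Lemmas~\ref{lem:main} and~\ref{lem:round}, there are $V_0$ and $w$ with $\dim V_0+\|w\|^2\le16\delta(T)$ and
\[
\ip{-w}{\pm X_j-\bar\mu}\ge\dist(\pm X_j-\bar\mu,V_0)\qquad\text{for all }j.
\]
With $V=V_0+\spn(\bar\mu)$ and $\tau=\ip w{\bar\mu}$, this gives $|\ip w{X_j}|+\dist(X_j,V)\le\tau$. The number $\tau$ is an average with positive weights of the numbers $z_j\ip w{X_j}\le\tau$, $j\in S$, so all of them equal $\tau$. Thus $\kappa_1(z)\le16\delta(T)+1$.

Conversely, if $(V,w)$ is feasible for $\kappa_1(z)$, then $\bar\mu\in V$ and $(P_V,-w)$ is a certificate for the generators of $T$. Lemma~\ref{lem:upper} gives $\delta(T)\le4\log(4p)(\dim V+\|w\|^2)$. \qed

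\subsection{Proof of Theorem~\ref{thm:signal}}

Lemmas~\ref{lem:main} and~\ref{lem:upper} and (\ref{eq:basic}) give $\Gamma\le4\Delta\le8k$ and $R\le k\le\Delta\le2\lambda_p^2\Gamma$. It remains to bound $R$ from below.

For $J\subseteq\{1,\dots,p\}$, let $\chi_J$ be the norm of the projection of $g$ onto $\spn(\mb X_J,\mu)$. Then $\E\exp(\chi_J^2/4)\le2^{(|J|+1)/2}$, and Jensen's inequality gives
\[
\E\max_J\{\chi_J^2-4|J|\log(2p)\}\le4\log\sum_{i\ge0}\frac{p^i}{i!}\,\frac{2^{(i+1)/2}}{(2p)^{i}}\le5 .
\]
Let $J$ index a basis of the selected columns. Then $\E|J|=k$ and $\ip gh\le\chi_J\|h\|$. By Cauchy--Schwarz, $k^2\le R\,(4k\log(2p)+5)$. Since $K-\mu$ contains a ray from the origin, $\Delta\ge1/2$ and $k\ge1/4$. Therefore $5\le29k\log(2p)$, and $k\le33\log(2p)R$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

We show that, for every $\lambda\ge1$ and $r>0$,
\begin{equation}\label{eq:gen}
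M(\beta^*,r)\ge c\min\big\{r^2,\ r\sqrt{\Gamma_\lambda}/\lambda,\ \Gamma_\lambda/\lambda\big\}.
\end{equation}
By Lemma~\ref{lem:dual}, there is $b\ge0$ with $\Lambda(\lambda b)\ge\Gamma_\lambda/2+D^2$, where $D=\|\mb Xb-\mu\|$. The function $\Lambda$ is concave and non-negative, so $\Lambda(b)\ge\Lambda(\lambda b)/\lambda$. Put $t=\min\{1,r/(2D)\}$ and $b'=(1-t)\beta^*+tb$. Then $\|\mb Xb'-\mu\|\le r/2$. Since $\Gamma_\lambda/2+D^2\ge D\sqrt{\Gamma_\lambda}$,
\[
\Lambda(b')\ge t\Lambda(b)\ge\min\{\Gamma_\lambda,\ r\sqrt{\Gamma_\lambda}\}/(2\lambda).
\]
It thus suffices to show $M(\beta^*,r)\ge ca$ for $a=\min\{\Lambda(b'),(r/64)^2\}$.

If $a<15$, this follows from the two-point bound $M(\beta^*,r)\ge c\min(r^2,1)$, applied to $\mu$ and $\mu+\min(r,1)X_1/\|X_1\|$. If $a\ge15$, choose by continuity $u\in(0,1]$ with $\Lambda(ub')=a$. Lemma~\ref{lem:cube} gives a subset of $K$, within distance $32\sqrt a\le r/2$ of $u\mb Xb'$, whose minimax risk is at least $ca$. Its translate by $(1-u)\mb Xb'$ lies in $K$, is within distance $r$ of $\mu$, and has the same minimax risk. This proves (\ref{eq:gen}).

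Part (a) is the case $\lambda=1$. For (b), take $\lambda=\lambda_p$ and note that $\Gamma_{\lambda_p}\ge\Delta/2\ge R/2$ by Lemma~\ref{lem:upper}. Moreover, $h=g-(I-\Pi_K)(\mu+g)$ and $I-\Pi_K$ is $1$-Lipschitz. So $\sqrt R$ is a $1$-Lipschitz function of $\mu$, which gives $R(\beta)\le4R(\beta^*)$.

For (c), let $\mb X$ be block diagonal with $m$ blocks, each with the columns $(1,d^{-3/4}u)\in\R^{1+d}$, $u\in\{\pm1\}^d$. Columns have squared norm at most $2$. In each block, the column whose $u$ matches the signs of the noise has expected inner product $d^{1/4}\sqrt{2/\pi}$ with $g$. By Jensen's inequality, $R(0)\ge m\sqrt d/\pi$.

Consider the estimator that keeps the first coordinate of $\mb Y$ in each block and sets the others to zero. At $\theta\in K$, its variance is $m$ and its squared bias is at most $\|\theta\|^2/\sqrt d$. For $\|\theta\|^2\le R(0)$ its risk is therefore at most $(\pi+1)R(0)/\sqrt d$. Finally, $\log(2p)\le3d$. \qed

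\subsection{Proof of Theorem~\ref{thm:tp}}

Scale the columns to unit norm, let $S$ be the support of $\beta^*$, and put $\eta=1/(2+\|\mu\|)$. We build a certificate by regressing out at most $2s$ columns, one at a time. For the current subspace $V$, let $r_j=P_V^\perp X_j$, and let $\rho_{ij}$ be the absolute correlation of non-zero residuals $r_i,r_j$. Put $\mathcal I=\{j:\|r_j\|\ge\eta\}$ and
\[
\Omega:=\max\Big\{\sum_l(1-\rho_{j_{l-1}j_l}^2):\ j_0<j_1<\cdots\text{ in }\mathcal I\Big\},
\]
with $\Omega=0$ if $|\mathcal I|\le1$.

\paragraph{Step 1: the subspace.}
Suppose the Gram matrix $G$ of the residuals is totally non-negative. Regress out some $r_i\ne0$, and negate the new residuals with index below $i$. By the Schur determinant formula, the minor of the new Gram matrix with rows $J$ and columns $J'$, neither containing $i$, is $\det G_{J\cup\{i\},J'\cup\{i\}}/G_{ii}$. So the new matrix is totally non-negative.

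Start from $V=\{0\}$ and go through $i\in S$, skipping $i$ if its residual is zero. Regress out column $i$, and then the first later column with non-zero residual, if there is one. If there is one, the two sign changes cancel on all non-zero residuals. If there is none, all non-zero residuals receive the same sign. The final $V$ thus contains the columns in $S$, has dimension at most $2s$, and leaves a totally non-negative Gram matrix. At intermediate stages the Gram matrix is totally non-negative after sign changes. The minors of order two show that, at every stage,
\begin{equation}\label{eq:tp2}
\rho_{il}\le\rho_{ij}\rho_{jl}\qquad\text{for }i\le j\le l .
\end{equation}

\paragraph{Step 2: each regression increases $\Omega$ by at most $1+4\log(1/\eta)$.}
Let $i$ be the column regressed out, mark new quantities by primes, and put $a_j=\rho_{ij}^2$. We have $\mathcal I'\subseteq\mathcal I\setminus\{i\}$, and $1-a_j=\|r_j'\|^2/\|r_j\|^2\ge\eta^2$ for $j\in\mathcal I'$. For $i<j<l$ with $j,l\in\mathcal I'$,
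\[
1-(\rho'_{jl})^2=\frac{\dist(r_l,\spn(r_i,r_j))^2}{\|r_l'\|^2}\le\frac{1-\rho_{jl}^2}{1-a_l}.
\]
By (\ref{eq:tp2}), $a_l\le a_j\rho_{jl}^2$. The term for the pair $(j,l)$ therefore increases by at most
\[
\frac{(1-\rho_{jl}^2)a_l}{1-a_l}\le\frac{a_j-a_l}{1-a_l}\le\log\frac{1-a_l}{1-a_j}.
\]
Along an increasing sequence to the right of $i$, these bounds telescope to at most $2\log(1/\eta)$. The same holds to the left of $i$. At most one consecutive pair straddles $i$, and it contributes at most $1$.

\paragraph{Step 3: blocks.}
Consider the initial or the final stage, where all inner products of residuals are non-negative. Let $i_1=\min\mathcal I$, and let $i_{l+1}$ be the first element $j>i_l$ of $\mathcal I$ with $\rho_{i_lj}<1/2$. This splits $\mathcal I$ into $B\le1+4\Omega/3$ blocks with leaders $i_1,\dots,i_B$. By (\ref{eq:tp2}), $\rho_{i_li_{l'}}\le2^{-|l-l'|}$, so the correlation matrix of the leaders has operator norm at most $3$. The vector $u=\sum_lr_{i_l}/\|r_{i_l}\|$ is orthogonal to $V$ and satisfies
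\begin{equation}\label{eq:lead}
\|u\|^2\le3B,\qquad\ip u{X_j}\ge0\ \text{ for all }j,\qquad\ip u{X_j}\ge\|r_j\|/2\ \text{ for }j\in\mathcal I .
\end{equation}

At the initial stage, $\nu\le\|u\|^2/B^2\le3/B$. By (\ref{eq:tp2}), the product of consecutive correlations along an increasing sequence within one block is at least $1/2$. Such a sequence contributes at most $\log4$ to $\Omega$, since $1-x\le-\log x$. So initially $\Omega\le B(1+\log4)\le8/\nu$. By Step 2, the final stage has $B\le C\{1/\nu+s\log(1/\eta)\}$.

\paragraph{Step 4: the certificate.}
By (\ref{eq:margin}), there is $w_0$ with $\|w_0\|^2=1/\nu$ and $\ip{w_0}{X_j}\ge1$ for all $j$. With the final $V$ and $u$, put $A=P_V$ and $w=2u+\eta w_0$. This is a certificate, by (\ref{eq:lead}) and because $\|r_j\|<\eta$ outside $\mathcal I$. Since $\mu\in V$, we have $\ip w\mu\le\eta\|\mu\|/\sqrt\nu\le1/\nu$. Hence $\Gamma\le2s+24B+4/\nu$, and Theorem~\ref{thm:signal} gives the upper bound.

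For the converse, use the initial stage, where (\ref{eq:margin}) and (\ref{eq:lead}) give $1/\nu\le12B$. Inserting $v=\frac13\sum_l\ip g{X_{i_l}}_+X_{i_l}$ in the definition of $\Phi$ gives $\Phi(g)\ge\frac13\sum_l\ip g{X_{i_l}}_+^2$. At $\mu=0$ we obtain $R(0)=\Delta\ge B/6\ge1/(72\nu)$. \qed

\subsection{Lemmata}

The first lemma is the necessity statement. Its certificate consists of the mean and covariance of a log-concave measure on the polar cone of $K$. The proof uses the following known facts.
\begin{enumerate}
\item[(i)] If $U$ is strongly convex with Lipschitz gradient, the diffusion $dZ_t=-\nabla U(Z_t)dt+\sqrt2\,d\mathsf B_t$, started at a point, converges in the quadratic Wasserstein distance $W_2$ to the law with density proportional to $e^{-U}$ \citep{bgl}.
\item[(ii)] A law with mean $m$ and covariance $\Sigma$ has squared $W_2$-distance at least $\|m\|^2+\|I-\Sigma^{1/2}\|_F^2$ from the standard normal law $\gamma$ \citep{gel}.
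\item[(iii)] Log-concave laws are closed under linear maps and weak limits, and satisfy $\E\|Z\|^4\le C(\E\|Z\|^2)^2$ \citep{borell}. A non-negative log-concave variable has standard deviation at most its mean \citep{kpb}.
\end{enumerate}

\begin{lemma}\label{lem:main}
For every design and every $\mu\in K$, we have $\Gamma\le4\Delta$.
\end{lemma}

\begin{proof}
For $N\ge1$, let $\pi_N$ be the log-concave law with density proportional to $e^{-U_N}$, where
\[
U_N(y)=\tfrac12\|y\|^2-\ip\mu y+\tfrac N2\sum_j\ip{X_j}y_+^2 .
\]
Run the two diffusions
\[
dG_t=-G_t\,dt+\sqrt2\,d\mathsf B_t,\qquad dZ_t=-\nabla U_N(Z_t)\,dt+\sqrt2\,d\mathsf B_t
\]
from the origin, with the same Brownian motion. Their difference $D_t=G_t-Z_t$ solves
\[
\dot D_t=-D_t+v_t,\qquad v_t=N\sum_j\ip{X_j}{Z_t}_+X_j-\mu\ \in\ K-\mu .
\]
The set $K-\mu$ is closed and convex and contains $0$. It therefore contains $D_t=\int_0^te^{u-t}v_u\,du$, and also $D_t/2$. Consequently
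\[
4\Phi(G_t)\ge4\ip{G_t}{D_t}-\|D_t\|^2=\|G_t-Z_t\|^2+2\big(\|G_t\|^2-\|Z_t\|^2\big).
\]
Take expectations and let $t\to\infty$. By (i), with $Z\sim\pi_N$,
\[
W_2^2(\gamma,\pi_N)+2\big(n-\E\|Z\|^2\big)\le4\Delta .
\]
Let $w_N=-\E Z$, and let $\Sigma_N$ be the covariance of $Z$. Integration by parts gives
\[
n=\E\ip Z{\nabla U_N(Z)}=\E\|Z\|^2+\ip{w_N}\mu+N\sum_j\E\ip{X_j}Z_+^2 .
\]
Combining the last two displays with (ii),
\begin{equation}\label{eq:key}
\|I-\Sigma_N^{1/2}\|_F^2+\|w_N\|^2+2\ip{w_N}\mu+2N\sum_j\E\ip{X_j}Z_+^2\le4\Delta .
\end{equation}

It follows that $w_N$ and $\Sigma_N$ stay bounded and that $\E\ip{X_j}Z_+^2\to0$ as $N\to\infty$. Along a subsequence, $\pi_N$ converges weakly to a log-concave law. By the moment bound in (iii), the means and covariances converge to those of the limit, say $-w$ and $\Sigma$. Under the limit law, $-\ip{X_j}Z$ is non-negative and log-concave. So (iii) gives $\|\Sigma^{1/2}X_j\|\le\ip w{X_j}$ for all $j$. Thus $(I-\Sigma^{1/2},w)$ is a certificate, and its cost is at most $4\Delta$ by (\ref{eq:key}).
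\end{proof}

\begin{lemma}\label{lem:upper}
For every design and every $\mu\in K$, we have $\Delta\le2\Gamma_{\lambda_p}\le4\log(2p)\Gamma$.
\end{lemma}

\begin{proof}
Let $(A,w)$ be feasible for $\Gamma_{\lambda_p}$. Let $L$ be the maximum of $\ip g{(I-A)X_j}_+/\|(I-A)X_j\|$, with $0/0=0$, and put $\xi=L/\lambda_p$. Then $\E\xi^2\le1$ by (\ref{eq:max}), and $\ip g{(I-A)\theta}\le\xi\ip w\theta$ for all $\theta\in K$. For $v=\theta-\mu$ this gives
\[
\ip gv\le\ip{Ag+\xi w}v+\xi\ip w\mu-\ip g{(I-A)\mu}.
\]
Hence $\Phi(g)\le\|Ag+\xi w\|^2+2\xi\ip w\mu-2\ip g{(I-A)\mu}$. Since $\ip w\mu\ge0$, the expectation is at most $2\|A\|_F^2+2\|w\|^2+2\ip w\mu$.
\end{proof}

\begin{lemma}\label{lem:round}
For every certificate $(A,w)$ there is a subspace $V$ with $\dim V\le4\|A\|_F^2$ and $\dist(X_j,V)\le\ip{2w}{X_j}$ for all $j$. Moreover, (\ref{eq:round}) holds.
\end{lemma}

\begin{proof}
Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue above $1/2$. Then $\dim V\le4\|A\|_F^2$ and $\|(I-A)x\|\ge\dist(x,V)/2$ for all $x$, which proves the first claim.

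The inequality $\Gamma(S)\le\kappa(S)$ follows from (\ref{eq:margin}) with $A$ a projection. For the other one, let $(A,w)$ be optimal for $\Gamma(S)$ and take $V$ as above. The columns in $S$ lie in $V\cap w^\perp$. If $w=0$, all columns lie in $V$ and we are done. Otherwise let $V'$ be the orthogonal projection of $V$ onto $w^\perp$. It contains the columns in $S$, and
\[
\dist(X_j,V')^2\le\frac{\ip w{X_j}^2}{\|w\|^2}+\dist(X_j,V)^2\le\big(\|w\|^{-2}+4\big)\ip w{X_j}^2 .
\]
So $(\|w\|^{-2}+4)^{1/2}w$ is feasible in (\ref{eq:margin}) for $V'$, and $1/\nu(V')\le1+4\|w\|^2$.
\end{proof}

\begin{lemma}\label{lem:dual}
For $\lambda\ge1$, we have $\Gamma_\lambda=\sup_{b\ge0}\{\Lambda(\lambda b)-\|\mb Xb-\mu\|^2\}$.
\end{lemma}

\begin{proof}
With multipliers $2b_j\ge0$, the Lagrangian is
\[
\|A\|_F^2+2\lambda\sum_jb_j\|(I-A)X_j\|+\|w\|^2-2\ip w{\mb Xb-\mu}.
\]
Its minimum over $(A,w)$ is $\Lambda(\lambda b)-\|\mb Xb-\mu\|^2$. The primal problem is feasible, its constraints are continuous and convex, and its objective has compact sublevel sets. Its value is therefore a proper, convex, lower semicontinuous function of additive perturbations of the constraints. This function equals its biconjugate, so there is no duality gap.
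\end{proof}

The last lemma turns effective sparsity into a hard estimation problem near a prescribed point. It uses a regularized form of the weights of \citet{lewis}, and a constrained random walk of the kind used for rounding by \citet{lm} and \citet{bansal}.

\begin{lemma}\label{lem:cube}
Let $b\ge0$ and $\Lambda(b)\ge15$. There is a subset of $K$, within distance $32\sqrt{\Lambda(b)}$ of $\mb Xb$, over which the minimax risk for estimating $\theta$ from $\theta+g$ is at least $c\Lambda(b)$.
\end{lemma}

\begin{proof}
Discard the indices with $b_j=0$, and write $a_j=b_jX_j$.

\emph{Step 1: weights.} The function $2\sum_j(a_j^TQa_j)^{1/2}+\tr Q-\log\det Q$ attains its minimum over positive definite matrices $Q$. At a minimizer, put $\pi_j=(a_j^TQa_j)^{1/2}$ and $v_j=a_j/\pi_j$. The gradient vanishes there, so
\[
Q=(I+W)^{-1},\qquad W:=\sum_j\pi_jv_jv_j^T .
\]
The vectors $z_j=Q^{1/2}v_j$ have unit norm and satisfy $\sum_j\pi_jz_jz_j^T=I-Q=WQ\preceq I$. Hence $\pi_j\le1$, and
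\[
\ell:=\sum_j\pi_j=\tr(I-Q)\ge\|I-Q\|_F^2 .
\]
Since $\|Qv_j\|\le1$, the choice $A=I-Q$ gives $\Lambda(b)\le3\ell$. Conversely, for every $A$,
\[
\ell=\tr(AWQ)+\sum_j\ip{(I-A)a_j}{Qv_j}\le\tfrac12\|A\|_F^2+\tfrac12\ell+\sum_j\|(I-A)a_j\| .
\]
Thus $\ell\le\Lambda(b)\le3\ell$, and in particular $\ell\ge5$.

Let $V$ be spanned by the eigenvectors of $W$ with eigenvalue above $1$. As $\ell=\tr\{W(I+W)^{-1}\}$, we have $\dim V\le2\ell$ and $\tr(P_V^\perp W)\le2\ell$. Let $\mb U$ be the matrix with columns $v_j$, so that $\mb U\pi=\mb Xb$.

\emph{Step 2: concentrating the weights.} We define a martingale $t^0=\pi,t^1,\dots,t^N$ in $[0,1]^p$, with $N=4p^2$. Given $t^i$, let $D$ be diagonal, with $D_{jj}=t_j^i(1-t_j^i)$ if this number is at least $p/N$ and $D_{jj}=0$ otherwise. Let $P$ be the orthogonal projection onto
\[
\{x\in\R^p:\ P_V\mb UD^{1/2}x=0,\ \ \mb 1^TD^{1/2}x=0\},
\]
a subspace of codimension at most $2\ell+1$. With a fresh vector $\xi$ of independent random signs, put
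\[
t^{i+1}=t^i+N^{-1/2}D^{1/2}P\xi .
\]
Coordinate $j$ moves by at most $(D_{jj}p/N)^{1/2}\le D_{jj}$, so it stays in $[0,1]$. The quantities $P_V\mb Ut^i$ and $\sum_jt_j^i=\ell$ do not change. The conditional covariance of a step is $D^{1/2}PD^{1/2}/N\preceq\diag(t^i)/N$. Hence $t=t^N$ has mean $\pi$ and covariance at most $\diag(\pi)$.

Since $D_{jj}\le1/4$,
\[
\tr(DP)\ge\tr D-\frac{2\ell+1}4\ge\ell-\|t^i\|^2-\frac{p^2}N-\frac{2\ell+1}4=\frac{\ell-1}2-\|t^i\|^2 .
\]
The non-decreasing sequence $f_i=\E\|t^i\|^2$ therefore satisfies $f_{i+1}-f_i\ge\{(\ell-1)/2-f_N\}/N$. Summing over $i$ gives $f_N\ge(\ell-1)/4\ge\ell/5$.

Let $J=\{j:t_j\ge1/10\}$. Then $|J|\le10\ell$. From $t_j^2\le t_j/10+1_{\{j\in J\}}$ we get $\E|J|\ge\ell/10$. The matrix $H$ with entries $\ip{z_i}{z_j}^2$ is positive semidefinite with unit diagonal, so the covariance bound gives
\[
\E\,t^THt\le\|I-Q\|_F^2+\ell\le2\ell,\qquad
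\E\|\mb U(t-\pi)\|^2=\E\|P_V^\perp\mb U(t-\pi)\|^2\le\tr(P_V^\perp W)\le2\ell .
\]
We can thus fix an outcome with
\begin{equation}\label{eq:outcome}
|J|-\tfrac1{80}\big(t^THt+\|\mb U(t-\pi)\|^2\big)\ge\ell/20 .
\end{equation}
The point $\theta_0=\mb Ut$ then satisfies $\|\theta_0-\mb Xb\|^2\le80|J|\le800\ell$.

\emph{Step 3: a set of large volume.} The Gram matrix of $(z_j)_{j\in J}$ has trace $|J|$. By (\ref{eq:outcome}), its squared Frobenius norm is at most $100\,t^THt\le8000|J|$. Its eigenvalues of size at least $1/2$ sum to at least $|J|/2$. By Cauchy--Schwarz, their number $m$ satisfies $m\ge|J|/32000\ge c\ell$.

Since $Q\preceq I$, the matrix $\mb U_J$ has at least $m$ singular values of size at least $1/\sqrt2$. Identify the span of $m$ corresponding left singular vectors isometrically with $\R^m$. There is then a linear map $F:\R^m\to\R^J$ with $\mb U_JF\zeta=\zeta$ and operator norm at most $\sqrt2$. Let
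\[
\Theta=\{\zeta\in[-1,1]^m:\ \|10F\zeta\|_\infty\le1\}.
\]
As $t_j\ge1/10$ on $J$, we have $\theta_0+\Theta\subseteq K$. This set is within distance $\sqrt{800\ell}+\sqrt{10\ell}\le32\sqrt{\Lambda(b)}$ of $\mb Xb$.

By the theorem of \citet{vaaler}, every section of a cube $[-1,1]^q$ by an $m$-dimensional linear subspace has volume at least $2^m$. The map $\zeta\mapsto(\zeta,10F\zeta)$ carries $\Theta$ onto such a section and has Jacobian at most $201^{m/2}$. So $\Theta$ has volume at least $8^{-m}$.

\emph{Step 4: the risk.} Give $\zeta$ the uniform prior on $\Theta$. By sufficiency, the observation reduces to $\zeta+g'$ with $g'$ standard normal in $\R^m$. As $\|\zeta\|^2\le m$, the mutual information is at most $(m/2)\log2$. The conditional differential entropy of $\zeta$ is therefore at least $-m\log8-(m/2)\log2$. If an estimator has Bayes risk $\mathcal R$, this entropy is at most $(m/2)\log(2\pi e\mathcal R/m)$, because the normal law maximizes entropy for a given second moment. Hence $\mathcal R\ge m/(256\pi e)\ge c\Lambda(b)$.
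\end{proof}

\end{document}
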